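\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\hC}{\hat C}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\LC}{\,\llcorner\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\di}{div}

\begin{document}

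\title{The dimension of optimal heat conductors in the\\ Free Material Design problem on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q=Q^+-Q^-$ be a balanced measure of heat sources and sinks in a bounded convex domain of $\R^N$, $N\ge2$. Given bounds on the Hausdorff and packing dimensions of $Q^\pm$, we find the largest possible Hausdorff and packing dimensions of a conductivity tensor of least thermal compliance. For packing dimensions $a$ and $b$ of the data, the largest packing dimension is $1+\max(\min\{a,k\}+\min\{b,l\})$, the maximum being over integers $k,l\ge0$ with $k+l=N-1$. The bounds are attained by examples in which the optimal tensor is unique. In one of them the support of $Q$ has Hausdorff dimension zero, while the optimal tensor has Hausdorff dimension $N$.
\end{abstract}

\section{Introduction}

\subsection{Background and an informal account of the results}

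This paper is about the size of the set occupied by an optimal heat conductor. In the Free Material Design problem the whole conductivity tensor is chosen so as to minimize the thermal compliance, under a bound on the integral of its trace. Lewi\'nski, Rybka and Zatorska-Goldstein \cite{LRZ} found a solution $\hC$ among tensor valued measures, so that rods and shells compete with solid bodies. In their examples point sources produce rods and sources on curves produce two-dimensional conductors. The dimension always grows by one. They also ask whether the optimal measures belong to the class of low dimensional structures studied in \cite{RZ}.

We determine how far their theorem can be strengthened to say that thin data produce a thin conductor. The domain is convex and the data are measures. The answer is expressed by the function
\begin{equation}\label{df-D}
D_N(a,b)=1+\max_{k+l=N-1}\big(\min\{a,k\}+\min\{b,l\}\big),\qquad a,b\ge0,
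\end{equation}
where $k,l$ always denote nonnegative integers. In terms of integer parts,
\[
D_N(a,b)=\begin{cases}
1+a+b&\text{if }\lfloor a\rfloor+\lfloor b\rfloor\le N-3,\\
N-1+\max\{a-\lfloor a\rfloor,\ b-\lfloor b\rfloor\}&\text{if }\lfloor a\rfloor+\lfloor b\rfloor= N-2,\\
N&\text{if }\lfloor a\rfloor+\lfloor b\rfloor\ge N-1.
\end{cases}
\]
Our main result, Theorem \ref{th:main}, says that sources of packing dimension $a$ and sinks of packing dimension $b$ give optimal tensors of packing dimension at most $D_N(a,b)$. For $a,b\in[0,N]$, every value between $\max\{1,a,b\}$ and $D_N(a,b)$ is the dimension of the unique optimal tensor for some such data. The Hausdorff dimensions of the data, taken alone, give no upper bound below $N$. Indeed, there is a datum supported on a compact set of Hausdorff dimension zero whose only optimal tensor vanishes on every set of Hausdorff dimension less than $N$. The Hausdorff dimensions do decide whether an optimal tensor can have an absolutely continuous part, see Theorem \ref{th:solid}.

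The link between optimal conductors and Monge's problem is due to Bouchitt\'e, Buttazzo and Seppecher \cite{BBS,BB}; for anisotropic materials see also \cite{BL,BoBo}. Up to a constant, $\tr\hC$ is a transport density, so our results apply to transport densities as well. The closest earlier work is that of De Pascale and Pratelli \cite{DP}, who bounded the dimension of the transport density from below by $1$ and by the dimensions of the data. Problems with a Dirichlet region were treated in \cite{BS}. There are also upper bounds for optimal plans which do not depend on the marginals, see \cite{MPW} for nondegenerate costs and \cite{Ng} for the distance cost.

For the transport density we know of no earlier upper bound beyond the elementary one, $\min\{N,1+a+b\}$, which holds for the union of all segments from sources to sinks. Our examples show that it is attained in the first and third cases above. In the middle case it is too large unless $a$ or $b$ is an integer.

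\subsection{The problem and the method}

We assume that $N\ge2$ and that $\Omega\subset\R^N$ is bounded, open and convex. Except where we say otherwise, $Q\ne0$ is a finite signed measure on $\oO$ with $Q(\oO)=0$, and $Q=Q^+-Q^-$ is its Jordan decomposition. For a finite measure $C$ on $\oO$ with values in the symmetric nonnegative matrices, the thermal compliance is
\[
J(C)=\sup_{\phi\in\cD(\R^N)}\big(2\lb Q,\phi\rb-\lb C,\nabla\phi\otimes\nabla\phi\rb\big).
\]
We fix $\Lambda_0>0$. An \emph{optimal tensor} is a minimizer in
\begin{equation}\label{df-Y}
Y=\inf\{J(C):\ \tr C(\oO)\le\Lambda_0\}.
\end{equation}
Optimal tensors need not be unique, see \cite[Section 4]{LRZ}. Our upper bounds hold for all of them. In our examples there is only one, so the designer cannot choose a thinner structure.

Let us explain where the integers in \eqref{df-D} come from. Heat flows along straight segments. Fix one of them and consider two fans: the segments which share its source and those which share its sink. Optimality forces these fans, typically, to open in almost orthogonal directions. Hence they divide the $N-1$ transversal directions between two subspaces. Proposition \ref{cover} turns this into a counting estimate valid at each scale.

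The simplest configuration of this kind is a pair of focal paraboloids (for $N=3$ these are classical focal conics). For $\xi\in\R^k$ and $\zeta\in\R^l$ the points
\begin{equation}\label{focal}
x=(\xi,\,0,\,1-|\xi|^2/8),\qquad y=(0,\,\zeta,\,-1+|\zeta|^2/8)
\end{equation}
satisfy $|x-y|=2+|\xi|^2/8+|\zeta|^2/8$, so all ways of joining them cost the same. In Section \ref{examples} we use fractal versions of \eqref{focal} in which only one family of segments is optimal.

\subsubsection*{Notation}

\begin{itemize}
\item We write $n=N-1$ and $\alpha^\circ=\alpha/|\alpha|$ for a vector $\alpha\neq0$. The orthogonal projection onto $V$ is $\Pi_V$. The letter $K$ denotes constants which may change from line to line.
\item $\|Q\|_1$ is the supremum of $\lb Q,u\rb$ over $1$-Lipschitz functions $u$. The completion of the balanced measures in this norm is $\cM_{0,1}(\oO)$, see \cite{BCJ}.
\item $\cN_\delta(E)$ is the least number of sets of diameter at most $\delta$ which cover $E$.
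\item $\dim_H$ is the Hausdorff dimension. The packing dimension $\dim_PE$ is the infimum of those $s>0$ for which $E$ is a countable union of sets $E_i$, each satisfying $\cN_\delta(E_i)\le\delta^{-s}$ for all sufficiently small $\delta$, see \cite{Mattila}.
\item For a positive measure $\nu$, the numbers $\dim_H\nu$ and $\dim_P\nu$ are the least dimensions of Borel sets which carry $\nu$, i.e.\ have $\nu$-null complement.
\item A measure $\nu\neq0$ is \emph{of type $(d,d')$} if $\dim_H\supp\nu=d$, $\dim_P\supp\nu=d'$, and $\nu(E)=0$ for every Borel set with $\dim_HE<d$ or $\dim_PE<d'$. Then $\dim_H\nu=d$ and $\dim_P\nu=d'$. Bi-Lipschitz maps preserve the type. A measure of type $(d,d)$ has \emph{pure dimension} $d$.
\item For a tensor $C$ all these notions refer to the measure $\tr C$.
\end{itemize}

\section{Auxiliary results}

We collect here a description of all optimal tensors and a few elementary geometric facts.

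\subsection{Optimal tensors and transport plans}

A \emph{plan} is a positive measure $\pi$ on $\oO\times\oO$ with marginals $Q^+$ and $Q^-$. It is optimal if it minimizes $\int|x-y|\,d\pi$. With $v=(y-x)^\circ$ we set
\[
p_\pi=-\int v\,\cH^1\LC[x,y]\,d\pi(x,y),\qquad
C_\pi=\frac{\Lambda_0}{\|Q\|_1}\int v\otimes v\,\cH^1\LC[x,y]\,d\pi(x,y).
\]

\begin{proposition}[see {\cite[Prop.~3.1]{LRZ}} and {\cite[Section 3.1, Thm.~4.13]{San}}]\label{known}
Let $Q\in\cM_{0,1}(\oO)$. Then $Y=\|Q\|_1^2/\Lambda_0$, and $\lb Q,u\rb=\|Q\|_1$ for some $1$-Lipschitz $u:\R^N\to\R$, called a potential. If $Q$ is a measure, then moreover:
\begin{enumerate}
\item Optimal plans exist and their cost is $\|Q\|_1$. Thus a plan is optimal if and only if $u(x)-u(y)=|x-y|$ almost everywhere with respect to it.
\item Every vector measure $p$ on $\oO$ with $-\di p=Q$ in $\cD'(\R^N)$ and $|p|(\oO)=\|Q\|_1$ equals $p_\pi$ for an optimal plan $\pi$.
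\end{enumerate}
\end{proposition}

The next statement is also known in substance, cf.\ \cite{BL} and \cite[Section 2]{BoBo}. We prove it in the form we need.

\begin{proposition}\label{repr}
Let $0\neq Q\in\cM_{0,1}(\oO)$ and let $\hC$ be optimal. Then $\tr\hC=\Lambda_0|p|/\|Q\|_1$ for a vector measure $p$ with $-\di p=Q$ and $|p|(\oO)=\|Q\|_1$. If $Q$ is a measure, the optimal tensors are exactly the tensors $C_\pi$ with $\pi$ an optimal plan.
\end{proposition}

\begin{proof}
Write $\hC=M\mu$ with $\mu=\tr\hC$, so that $M\ge0$ and $\tr M=1$. Testing $J(\hC)=Y$ with multiples of $\phi$ gives $\lb Q,\phi\rb^2\le Y\int|M^{1/2}\nabla\phi|^2d\mu$. By the Riesz theorem there is a vector field $g$ with $\int|g|^2d\mu\le Y$ such that $p=M^{1/2}g\,\mu$ satisfies $-\di p=Q$. Therefore
\[
\|Q\|_1\le|p|(\oO)\le\int|g|\,d\mu\le\sqrt{Y\Lambda_0}=\|Q\|_1 .
\]
Equality implies $|M^{1/2}g|=|g|=\|Q\|_1/\Lambda_0$ $\mu$-a.e. Since $\tr M=1$, it follows that $M=\sigma\otimes\sigma$ with $\sigma=g^\circ$. Hence $p=\sigma|p|$ and $\hC=\Lambda_0\,\sigma\otimes\sigma\,|p|/\|Q\|_1$.

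If $Q$ is a measure, then $p=p_\pi$ for an optimal $\pi$. Take for $\sigma$ a Borel unit field. We have $\int\sigma\cdot dp_\pi=\|Q\|_1=\int|x-y|\,d\pi$, so $\sigma=-v$ almost everywhere on $\pi$-almost every segment. This gives $\hC=C_\pi$. Conversely, if $\pi$ is optimal, then $\tr C_\pi(\oO)=\Lambda_0$. The Cauchy--Schwarz inequality yields $\lb Q,\phi\rb^2=\lb p_\pi,\nabla\phi\rb^2\le Y\lb C_\pi,\nabla\phi\otimes\nabla\phi\rb$, whence $J(C_\pi)\le Y$.
\end{proof}

\subsection{Rays}

Let $u:\R^N\to\R$ be $1$-Lipschitz. A \emph{ray} is an oriented segment $[x,y]$, not necessarily maximal, with $u(x)-u(y)=|x-y|>0$. We attach to it
\[
v=(y-x)^\circ,\qquad t=-u(x),\qquad s=-u(y),\qquad\gamma(\tau)=x+(\tau-t)v\quad(\tau\in\R),
\]
and we denote the ray itself by $\gamma$ too. Indices and primes on $\gamma$ pass to $x,y,v,t,s$. Note that $u(\gamma(\tau))=-\tau$ for $\tau\in[t,s]$. The union of all rays of length at least $r$ with $x\in A$ and $y\in B$ is denoted by $T_r(A,B)$, and $T(A,B)=\bigcup_{r>0}T_r(A,B)$. The following properties are classical, cf.\ \cite[Section 3.1]{San}.

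\begin{proposition}\label{rays}
Let $\gamma_1,\gamma_2$ be rays. If $\tau,\tau'\in[t_1,s_1]\cap[t_2,s_2]$, then
\begin{equation}\label{mono}
(\gamma_1(\tau)-\gamma_2(\tau))\cdot(\gamma_1(\tau')-\gamma_2(\tau'))\ge0 .
\end{equation}
If $z_i\in[x_i,y_i]$ is at distance at least $r$ from both $x_i$ and $y_i$, $i=1,2$, then $|v_1-v_2|\le4|z_1-z_2|/r$.
\end{proposition}

\begin{proof}
Twice the left side of \eqref{mono} equals $|\gamma_1(\tau)-\gamma_2(\tau')|^2+|\gamma_2(\tau)-\gamma_1(\tau')|^2-2(\tau-\tau')^2$. This is nonnegative because $u$ is $1$-Lipschitz. For the second claim we may assume $|z_1-z_2|\le r/2$. Put $\tau=-u(z_1)$ and apply \eqref{mono} to $\tau\pm r/2$. We get $\frac r2|v_1-v_2|\le|\gamma_1(\tau)-\gamma_2(\tau)|\le2|z_1-z_2|$.
\end{proof}

\subsection{Almost orthogonal sets and equidistributed measures}

\begin{proposition}\label{orth}
There is $\varepsilon_N>0$ with the following property. Let $e$ be a unit vector and let $S,S'$ be sets of unit vectors in $\R^N$. Suppose that $|w\cdot e|\le\varepsilon_N$ for $w\in S\cup S'$ and $|w\cdot w'|\le\varepsilon_N$ for $w\in S$, $w'\in S'$. Then there are subspaces $V,V'$ with $\dim V+\dim V'=N-1$ such that $|\Pi_Vw|\ge\frac12$ on $S$ and $|\Pi_{V'}w'|\ge\frac12$ on $S'$.
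\end{proposition}

\begin{proof}
If one of the sets is empty, the spaces $\{0\}$ and $e^\perp$ will do. Suppose that the claim fails for nonempty $S_j,S_j'$ with $1/j$ in place of $\varepsilon_N$. After rotations, $e$ does not depend on $j$. Along a subsequence the closures of $S_j,S'_j$ converge in the Hausdorff metric to mutually orthogonal sets $S,S'\subset e^\perp$. Then $V=\operatorname{span}S$ and $V'=e^\perp\cap V^\perp$ work for large $j$, a contradiction.
\end{proof}

We say that a probability measure has \emph{profile} $h$ if, for every $m\ge1$, there are $2^{h(m)}$ half-open dyadic cubes of side $2^{-m}$ each of which has measure $2^{-h(m)}$.

\begin{proposition}\label{profile}
A measure $\nu$ with profile $h$ is of type $(\underline h,\overline h)$, where $\underline h=\liminf h(m)/m$ and $\overline h=\limsup h(m)/m$.
\end{proposition}

\begin{proof}
The closures of these cubes cover $\supp\nu$, which bounds both dimensions from above. A set of diameter at most $2^{-m}$ has measure at most $K2^{-h(m)}$. By the mass distribution principle, $\nu$ vanishes on sets of Hausdorff dimension less than $\underline h$. Finally, suppose $\cN_\delta(E)\le\delta^{-s}$ for small $\delta$, where $s<\overline h$. Then $\nu(\overline E)\le K2^{sm-h(m)}$, which tends to zero along a subsequence.
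\end{proof}

\section{Main results}

The upper bounds rest on Propositions \ref{three} and \ref{cover}, in which $u$ is an arbitrary $1$-Lipschitz function. The first one compares a ray $\gamma_0$ with a ray $\gamma_1$ having almost the same source and a ray $\gamma_2$ having almost the same sink. The angles which $\gamma_1$ and $\gamma_2$ make with $\gamma_0$ may be of very different orders. The hypothesis $t_2\le t_0$ allows us to compare the rays at a level of $u$ where only the smaller angle matters.

\begin{proposition}\label{three}
Let $0<\eta\le1/100$. Let $\gamma_0,\gamma_1,\gamma_2$ be rays of length at least $r$ with $|t_1-t_2|\le\eta r$ and $|s_1-s_2|\le\eta r$. Put $\alpha=v_1-v_0$, $\beta=v_2-v_0$ and assume that
\[
|x_1-x_0|\le\delta,\qquad|y_2-y_0|\le\delta,\qquad0<\delta\le\eta r\min\{|\alpha|,|\beta|\}.
\]
If $|\beta|\le2|\alpha|$ and $t_2\le t_0$, then $\alpha^\circ\cdot\beta^\circ\ge-21\eta$.
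\end{proposition}

\begin{proof}
Let $t=\max\{t_1,t_2\}$ and $s=\min\{s_1,s_2\}$. Then $s-t\ge r/2$ and $0\le s_2-s\le\eta r$. Since $t_2\le t_0$, the number $t$ lies between $t_0$ and $t_1$. Hence
\[
|\gamma_1(t)-\gamma_0(t)|\le|x_1-x_0|+|t_1-t_0|\le2\delta .
\]
Similarly $|\gamma_0(s_2)-\gamma_2(s_2)|\le2\delta$. Thus there is a vector $w$ with $|w|\le4\delta$ such that
\[
\gamma_1(\tau)-\gamma_2(\tau)=(\tau-t)\alpha+(s_2-\tau)\beta+w\qquad\text{for all }\tau .
\]
Taking $\tau=t$ and $\tau=s$, we obtain
\[
\left|\frac{\gamma_1(t)-\gamma_2(t)}{(s_2-t)|\beta|}-\beta^\circ\right|\le\frac{4\delta}{r|\beta|/2}\le8\eta,\qquad
\left|\frac{\gamma_1(s)-\gamma_2(s)}{(s-t)|\alpha|}-\alpha^\circ\right|\le\frac{\eta r|\beta|+4\delta}{r|\alpha|/2}\le12\eta .
\]
Now \eqref{mono} gives $0\le\alpha^\circ\cdot\beta^\circ+20\eta+96\eta^2\le\alpha^\circ\cdot\beta^\circ+21\eta$.
\end{proof}

\begin{proposition}\label{cover}
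Let $A,B\subset\{|x|\le R\}$ and $r>0$. There are $K=K(N,R,r)$ and $\kappa=\kappa(N)$ such that for $0<\delta\le1/2$,
\begin{equation}\label{cov}
\cN_\delta(T_r(A,B))\le K\,\frac{|\log\delta|^\kappa}{\delta}\max_{k+l=N-1}\Big(\min\{\cN_\delta(A),\delta^{-k}\}\cdot\min\{\cN_\delta(B),\delta^{-l}\}\Big).
\end{equation}
In particular, if $\cN_\delta(A)\le\delta^{-a}$ and $\cN_\delta(B)\le\delta^{-b}$, then $\cN_\delta(T_r(A,B))\le K|\log\delta|^\kappa\delta^{-D_N(a,b)}$.
\end{proposition}

\begin{proof}
We may assume $u(0)=0$, so that all the intervals $[t,s]$ lie in $[-R,R]$. Put $\eta=\min\{1/100,\varepsilon_N/23\}$. Fix a finite $\eta$-net $\cW=-\cW$ of the unit sphere. Partition $A$ and $B$ into $\cN_\delta(A)$ and $\cN_\delta(B)$ cells of diameter at most $\delta$.

\emph{Step 1. A finite family of rays.} Let $K_0=2+2R/(\eta r)$. Among the rays which form $T_r(A,B)$ choose a maximal family $\cF_0$ whose distinct members satisfy
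\[
\max_{|\tau|\le R}|\gamma(\tau)-\gamma'(\tau)|>K_0\delta .
\]
It is finite, and by maximality $\cN_\delta(T_r(A,B))\le K\delta^{-1}\#\cF_0$. We split $\cF_0$ into at most $K$ subfamilies. In each of them $t$ and $s$ vary by at most $\eta r$, and all directions $v$ are within $\eta$ of a single unit vector $e$. Let $\cF$ be one of these subfamilies.

Two distinct rays of $\cF$ are \emph{source neighbours} if they start in the same cell of $A$, and \emph{sink neighbours} if they end in the same cell of $B$. In both cases $|\gamma(\tau)-\gamma'(\tau)|\le2\delta$ for some $\tau\in[-R,R]$. Hence $K_0\delta<2\delta+2R|v-v'|$, that is,
\begin{equation}\label{sep}
\delta<\eta r|v-v'|\qquad\text{for neighbours of either kind.}
\end{equation}

\emph{Step 2. Labels.} For $\gamma\in\cF$ and $w\in\cW$ we record the largest value of $\lfloor\log_2|v'-v|\rfloor$ over the source neighbours $\gamma'$ of $\gamma$ with $|(v'-v)^\circ-w|\le\eta$. We record $-\infty$ if there are none. We do the same for sink neighbours. These $\kappa=2\#\cW$ entries form the \emph{label} of $\gamma$. By \eqref{sep}, there are at most $K|\log\delta|^\kappa$ labels.

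Let $\cG\subset\cF$ consist of the rays with a given label. Let $S$ be the set of the vectors $(v'-v)^\circ$, where $\gamma,\gamma'\in\cG$ are source neighbours. Define $S'$ in the same way with sink neighbours.

\emph{Step 3. The sets $S$ and $S'$ are almost orthogonal.} Let $\gamma_1,\gamma_1'\in\cG$ be source neighbours and let $\gamma_2,\gamma_2'\in\cG$ be sink neighbours. Put $\alpha=v_1'-v_1$ and $\beta=v_2'-v_2$. We claim that
\begin{equation}\label{almost}
|\alpha^\circ\cdot\beta^\circ|\le23\eta .
\end{equation}
Replacing $u$ by $-u$ and exchanging $A$ and $B$ reverses all rays and exchanges the two kinds of neighbours. So we may assume $|\beta|\le|\alpha|$. Exchanging $\gamma_2$ and $\gamma_2'$ only changes the sign of $\beta$, so we may also assume $t_2'\le t_2$.

Choose $w\in\cW$ within $\eta$ of $\alpha^\circ$. The rays $\gamma_2$ and $\gamma_1$ have the same label. Hence $\gamma_2$ has a source neighbour $\tilde\gamma\in\cF$ such that $\tilde\alpha=\tilde v-v_2$ satisfies
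\[
|\tilde\alpha|\ge|\alpha|/2\ge|\beta|/2,\qquad|\tilde\alpha^\circ-\alpha^\circ|\le2\eta .
\]
In view of \eqref{sep}, Proposition \ref{three} applies to the triple $(\gamma_2,\tilde\gamma,\gamma_2')$. It gives $\tilde\alpha^\circ\cdot\beta^\circ\ge-21\eta$, so $\alpha^\circ\cdot\beta^\circ\ge-23\eta$. The ray $\gamma_1'$ has the same label too. We may therefore repeat the argument with $\gamma_1'$ and $-\alpha$ in place of $\gamma_1$ and $\alpha$. This proves \eqref{almost}.

\emph{Step 4. Counting.} For rays of $\cF$ we have
\[
|(v'-v)\cdot e|=\big|(v'-v)\cdot\big(e-\tfrac12(v+v')\big)\big|\le\eta|v'-v| .
\]
Thus Proposition \ref{orth} applies to $S,S'$. Let $l=\dim V$ and $k=\dim V'$. Consider the rays of $\cG$ which start in one cell of $A$. By \eqref{sep}, their vectors $\Pi_Vv$ are $\delta/(2\eta r)$-separated in the unit ball of $V$. So there are at most $K\delta^{-l}$ such rays. Likewise, at most $K\delta^{-k}$ rays of $\cG$ end in one cell of $B$. Hence
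\[
\#\cG\le K\min\{\cN_\delta(A)\delta^{-l},\ \delta^{-k}\cN_\delta(B)\}.
\]
Take the pair $(k,l)$ belonging to the most numerous class $\cG$, over all subfamilies and labels. We obtain
\[
\delta\,\cN_\delta(T_r(A,B))\le K|\log\delta|^\kappa\min\{\cN_\delta(A)\delta^{-l},\ \delta^{-k}\cN_\delta(B)\}.
\]
The left side is also at most $K\delta^{-k}\delta^{-l}$, because $T_r(A,B)$ is bounded in $\R^N$. It is at most $K\cN_\delta(A)\cN_\delta(B)$ as well, because the segments joining two cells lie within $\delta$ of one segment. The minimum of the four products is the product of minima in \eqref{cov}.
\end{proof}

We can now describe the possible dimensions of $\hC$.

\begin{theorem}\label{th:main}
Let $N\ge2$ and let $\Omega\subset\R^N$ be bounded, open and convex.
\begin{enumerate}
\item For every balanced measure $Q\ne0$ on $\oO$ and every optimal tensor $\hC$,
\begin{align}
\dim_P\hC&\le D_N(\dim_PQ^+,\dim_PQ^-),\label{bP}\\
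\dim_H\hC&\le\min\big\{D_N(\dim_HQ^+,\dim_PQ^-),\ D_N(\dim_PQ^+,\dim_HQ^-)\big\}.\label{bH}
\end{align}
\item Let $0\le a\le a'\le N-1$ and $0\le b\le b'\le N-1$. There is a balanced measure $Q$, with $Q^+$ of type $(a,a')$ and $Q^-$ of type $(b,b')$, whose optimal tensor is unique and gives equality in both \eqref{bP} and \eqref{bH}.
\item Let $a,b,d\in[0,N]$. There is a balanced measure $Q$ such that $Q^+$, $Q^-$ and an optimal tensor have pure dimensions $a$, $b$ and $d$, respectively, if and only if
\begin{equation}\label{range}
\max\{1,a,b\}\le d\le D_N(a,b).
\end{equation}
In this case $Q$ can be chosen so that the optimal tensor is unique.
\end{enumerate}
\end{theorem}

The function $D_N$ does not change when an argument larger than $N-1$ is replaced by $N-1$. So part 2 shows that part 1 is sharp under any prescribed upper bounds on the four dimensions of the data.

\begin{proof}
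Let $u$ be a potential. Choose $\sigma$-compact sets $A,B\subset\oO$ which carry $Q^+$ and $Q^-$ and have the same Hausdorff and packing dimensions as these measures. By Propositions \ref{known} and \ref{repr}, the tensor $\hC$ is carried by the $\sigma$-compact set $T(A,B)$. Both dimensions are stable under countable unions, so it suffices to estimate $T_r(A,B)$ for fixed $r$. For the same reason, given $b>\dim_PB$, we may assume that $\cN_\delta(B)\le\delta^{-b}$ for small $\delta$.

Given $a>\dim_PA$, we may likewise assume $\cN_\delta(A)\le\delta^{-a}$ for small $\delta$. Proposition \ref{cover} gives $\dim_PT_r(A,B)\le D_N(a,b)$. Since $D_N$ is continuous, \eqref{bP} follows.

Now assume only that $a>\dim_HA$. For any $j_0$ we can cover $A$ by sets of diameters at most $2^{-j_i}$, with integers $j_i\ge j_0$ and $\sum_i2^{-aj_i}\le1$. Grouping them according to $j_i$, we write $A=\bigcup_{j\ge j_0}A_j$ with $\cN_{2^{-j}}(A_j)\le2^{aj}$. Apply Proposition \ref{cover} to $A_j$ and $B$ with $\delta=2^{-j}$. For $d>D_N(a,b)$ and large $j_0$, the Hausdorff content satisfies
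\[
\cH^d_\infty(T_r(A,B))\le K\sum_{j\ge j_0}j^\kappa\,2^{-j(d-D_N(a,b))}.
\]
The right side tends to zero as $j_0\to\infty$. This proves the first bound in \eqref{bH}. The second follows by symmetry.

In part 3, the upper bound in \eqref{range} follows from part 1. By Proposition \ref{repr}, $\supp\hC$ contains a segment, and it contains $\supp Q$ because $Q=-\di p$. This gives the lower bound. The existence statements in parts 2 and 3 are proved in Examples \ref{ex-sharp} and \ref{ex-all}.
\end{proof}

Taking $a=b=0$ and $a'=b'=N-1$ in part 2, we see that data of Hausdorff dimension zero can force $\dim_H\hC=N$. The next result shows that such data cannot produce a solid conductor.

\begin{theorem}\label{th:solid}
Let $\Omega$ be as in Theorem \ref{th:main} and let $a,b\ge0$. The following are equivalent.
\begin{enumerate}
\item Some balanced measure $Q\neq0$ with $\dim_HQ^+\le a$ and $\dim_HQ^-\le b$ has an optimal tensor which is not singular with respect to $\cL^N$.
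\item $\lfloor a\rfloor+\lfloor b\rfloor\ge N-1$.
\item For some such $Q$ the optimal tensor is unique and absolutely continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 1, and Example \ref{ex-solid} shows that 2 implies 3. Assume 1 and take $u,A,B$ as in the previous proof. It is enough to find $k+l=N-1$ with $\cH^k(A)>0$ and $\cH^l(B)>0$.

The optimal tensor is carried by the relative interiors of the rays from $A$ to $B$. Hence there are compact sets $A'\subset A$, $B'\subset B$ and $r>0$ for which the following compact set has positive Lebesgue measure:
\[
E=\{z:\ z\text{ lies on a ray }[x,y],\ x\in A',\ y\in B',\ |z-x|\ge r,\ |z-y|\ge r\}.
\]
By Proposition \ref{rays}, the direction $v(z)$ of such a ray is a well defined Lipschitz function on $E$. Let $\lambda^+(z)$ and $\lambda^-(z)$ be the least values of $|z-x|$ and $|z-y|$ over these rays. They are lower semicontinuous. The point $x(z)=z-\lambda^+(z)v(z)$ belongs to $A$, and $u(x(z))=u(z)+\lambda^+(z)$.

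We use Lusin's theorem and the $C^1$ approximation of Lipschitz maps \cite[Section 6.6]{EG} to replace $E$ by a smaller compact set of positive measure. On it $\lambda^\pm$ are continuous and $u,v$ agree with $C^1$ maps $\tilde u,\tilde v$ defined on $\R^N$. Let $z_0\in E$ be a density point and let $M=D\tilde v(z_0)$. Since $|\tilde v|=1$ on $E$, we have $M^Tv(z_0)=0$, so $0$ is an eigenvalue of $M$. Put
\[
l=\dim\ker(I-\lambda^+(z_0)M),\qquad k=N-1-l .
\]
Eigenspaces of distinct eigenvalues are independent. Hence $k\ge0$ and $\dim\ker(I+\lambda^-(z_0)M)\le k$.

Set $F_c(z)=z-(c-\tilde u(z))\tilde v(z)$, so that $x(z)=F_{u(x(z))}(z)$ on $E$. For $c_0=u(x(z_0))$, the matrix
\[
DF_{c_0}(z_0)=I-\lambda^+(z_0)M+v(z_0)\otimes\nabla\tilde u(z_0)
\]
has rank at least $N-l-1=k$. It is therefore injective on a $k$-dimensional subspace $V$. By continuity there are a ball $U$ centred at $z_0$ and $\epsilon>0$ such that
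\[
|F_c(z)-F_c(z')|\ge\epsilon|z-z'|\qquad\text{if }|c-c_0|<\epsilon,\quad z,z'\in U,\quad z-z'\in V.
\]
By Fubini's theorem, for these $c$ the preimage in $U$ under $F_c$ of any ball of radius $2\rho$ has measure at most $K\rho^k$. We shrink $U$ so that $|u(x(z))-c_0|<\epsilon$ on $E\cap U$.

Let $Z$ be a closed set of diameter at most $\rho$ which contains $x(z_1)$ for some $z_1\in E\cap U$. Put $c=u(x(z_1))$. If $z\in E\cap U$ and $x(z)\in Z$, then
\[
|F_c(z)-x(z_1)|\le|c-u(x(z))|+|x(z)-x(z_1)|\le2\rho .
\]
Thus $\cL^N(\{z\in E\cap U:x(z)\in Z\})\le K\rho^k$. Since $\cL^N(E\cap U)>0$, the mass distribution principle gives $\cH^k(A)>0$.

The same argument applies to $y(z)=z+\lambda^-(z)v(z)=F_{u(y(z))}(z)\in B$. The corresponding derivative is a rank one perturbation of $I+\lambda^-(z_0)M$, so its rank is at least $N-k-1=l$. Hence $\cH^l(B)>0$.
\end{proof}

The data admitted in \cite{LRZ} need not be measures, and then $Q^\pm$ are not defined. The bounds remain true in terms of the support.

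\begin{proposition}\label{distr}
Let $\Omega$ be as in Theorem \ref{th:main}, let $0\ne Q\in\cM_{0,1}(\oO)$, and let $Z$ be the support of the distribution $Q$. Every optimal tensor satisfies
\[
\dim_P\supp\hC\le D_N(\dim_PZ,\dim_PZ),\qquad\dim_H\supp\hC\le D_N(\dim_HZ,\dim_PZ).
\]
\end{proposition}

\begin{proof}
Let $u$ be a potential. The proof of Theorem \ref{th:main} gives these bounds for $T(Z,Z)$. They also hold for $Z$, because $D_N(a,b)\ge a$ for $a\le N$. It remains to show that $\supp\hC\subset Z\cup T(Z,Z)$.

Take $z$ outside this union. Then $u(x)-|x-z|<u(y)+|z-y|$ for all $x,y\in Z$. By compactness there are $c\in\R$ and a ball $U$ centred at $z$ such that $|u(x)-c|<|x-z'|$ for $x\in Z$ and $z'\in U$. So there is a $1$-Lipschitz function $w$ on $\R^N$ equal to $u$ on $Z$ and to $c$ on $U$.

As a norm limit of measures, $Q$ is continuous along uniformly convergent sequences with bounded Lipschitz constants. By truncation and mollification, $w-u$ is such a limit of smooth functions vanishing near $Z$. Hence $\lb Q,w\rb=\|Q\|_1$. Let $p$ be given by Proposition \ref{repr}, let $w_\epsilon$ be mollifications of $w$, and let $U'$ be a smaller ball centred at $z$. Then
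\[
|p|(\oO)=\lb Q,w\rb=\lim_{\epsilon\to0}\int\nabla w_\epsilon\cdot dp\le|p|(\oO\setminus U').
\]
Thus $\hC$ vanishes on $U'$.
\end{proof}

\begin{remark}
The theory of \cite{RZ}, to which the question in \cite[Remark 3.1]{LRZ} refers, concerns multijunction measures. These are built from Hausdorff measures on finitely many smooth manifolds. A measure of pure non-integer dimension is singular to all of them. A Cantor family of parallel rods already gives such an optimal tensor. Theorem \ref{th:main} shows that integer dimensions of the data do not help: for $N\ge3$ and $a=b=1$, the unique optimal tensor can have any pure dimension in $[1,3]$.
\end{remark}

\begin{remark}
Convexity cannot be dropped when $N\ge3$. Let $\Omega=\{1<|x|<2\}$ and $Q=\delta_e-\delta_{-e}$ with $|e|=1$. Each meridian from $e$ to $-e$ is a shortest path in $\oO$ and carries an optimal tensor. Since $J$ is convex, their rotational average is optimal. Its dimension is $N-1>D_N(0,0)$.
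\end{remark}

\section{Examples}\label{examples}

All the examples come from one construction. In each of them we\\
(a) choose infinite sets $P_1^\pm,\dots,P_n^\pm$ of positive integers, which define a family of segments;\\
(b) place a source and a sink on each segment;\\
(c) read off the dimensions of $Q^\pm$ and $\hC$ from the densities of the sets $P_i^\pm$.\\
By Proposition \ref{repr}, the optimal tensors do not depend on the convex domain containing the data. A dilation and a translation put the construction inside any given $\Omega$, so we do not mention $\Omega$ again.

\medskip
For an infinite set $P=\{p_1<p_2<\dots\}$ of positive integers we write $P(m)=\#(P\cap[1,m])$. We define $f_P:[0,1)\to[0,1)$ by
\[
f_P\Big(\sum_j\epsilon_j2^{-j}\Big)=\sum_j\epsilon_j2^{-p_j},
\]
using binary expansions with infinitely many zeros. This function is strictly increasing. For $\omega\in[0,1)^n$ put
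\[
\xi^\pm(\omega)=\big(f_{P_1^\pm}(\omega_1),\dots,f_{P_n^\pm}(\omega_n)\big).
\]
We regard $\omega$ as uniformly distributed. Let $\nu$ be the law of $(\xi^+(\omega),\xi^-(\omega))$ and let $G=\supp\nu$; it is the closure of the set of these pairs. The first $m$ digits of $f_P(w)$ determine, and are determined by, the first $P(m)$ digits of $w$. So the laws of $\xi^\pm$ and the measure $\nu$ have the profiles
\begin{equation}\label{df-h}
h^\pm(m)=\sum_{i=1}^nP_i^\pm(m),\qquad h(m)=\sum_{i=1}^n\max\{P_i^+(m),P_i^-(m)\}.
\end{equation}

Next we lift $\xi^\pm$ to $\R^N$. For $t,y\in[0,1]$ set
\begin{gather*}
g_i(t)=\sup\big(\{0\}\cup\{f_{P_i^-}(w):\ f_{P_i^+}(w)<t\}\big),\\
\varphi_i^+(t)=\int_0^tg_i,\qquad\varphi_i^-(y)=\max_{0\le t\le1}\big(ty-\varphi_i^+(t)\big).
\end{gather*}
For $\xi,\zeta\in[0,1]^n$ and $\tau\in[0,1]$ let
\begin{gather*}
H^\pm(\xi)=\frac1{8n}\sum_{i=1}^n\big(\xi_i^2-2\varphi_i^\pm(\xi_i)\big),\qquad
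X^\pm(\xi)=\big(\xi,\ \pm(n-H^\pm(\xi))\big),\\
\Phi(\xi,\zeta,\tau)=(1-\tau)X^+(\xi)+\tau X^-(\zeta),\qquad z(\omega,\tau)=\Phi(\xi^+(\omega),\xi^-(\omega),\tau).
\end{gather*}
The functions $\varphi_i^\pm$ are nondecreasing, $1$-Lipschitz and vanish at $0$. Hence $|H^\pm|\le\frac14$ and $H^\pm$ are $\frac14$-Lipschitz. In particular $X^\pm$ are bi-Lipschitz and $\Phi$ is Lipschitz.

Finally, let $\theta^\pm$ be random variables with values in $[0,\frac14]$, each independent of $\omega$. We define
\begin{equation}\label{df-Q}
Q^+=\text{the law of }z(\omega,\theta^+),\qquad Q^-=\text{the law of }z(\omega,1-\theta^-).
\end{equation}

\begin{proposition}\label{constr}
The map $\Phi$ is bi-Lipschitz on $G\times[\epsilon,1-\epsilon]$ for every $\epsilon\in(0,\frac12)$. The measures \eqref{df-Q} have disjoint supports, and $Q=Q^+-Q^-$ has a unique optimal tensor $\hC$. It is absolutely continuous with respect to $\Phi_\#(\nu\otimes\cL^1\LC[0,1])$ and it is of type $(1+\underline h,1+\overline h)$.
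\end{proposition}

\begin{proof}
\emph{Step 1. The map $\Phi$.} Take $(\xi,\zeta,\tau)$ and $(\xi',\zeta',\tau')$ in $G\times[0,1]$, and write $\Delta\xi=\xi-\xi'$ and so on. The functions $f_P$ are increasing, so $\Delta\xi\cdot\Delta\zeta\ge0$. Therefore
\[
q:=|(1-\tau)\Delta\xi+\tau\Delta\zeta|\ge\max\{(1-\tau)|\Delta\xi|,\ \tau|\Delta\zeta|\}.
\]
We have $\Delta\Phi=(1-\tau)\Delta X^++\tau\Delta X^-+\Delta\tau\,(X^-(\zeta')-X^+(\xi'))$. Its first $n$ coordinates and its last coordinate give, respectively,
\[
|\Delta\Phi|\ge q-n|\Delta\tau|,\qquad|\Delta\Phi|\ge n|\Delta\tau|-q/2 .
\]
Hence $q\le4|\Delta\Phi|$ and $|\Delta\tau|\le3|\Delta\Phi|$. This proves the bi-Lipschitz property and shows that the supports of $Q^\pm$ are disjoint. Since $\xi^+$ and $\xi^-$ are injective, it also shows that the Borel map $z$ is injective on $[0,1)^n\times[0,1]$.

\emph{Step 2. A strict inequality.} Let $\Gamma_i(t,y)=\varphi_i^+(t)+\varphi_i^-(y)-ty$. Fix $w'\in[0,1)$ and put $x=f_{P_i^+}(w')$, $y=f_{P_i^-}(w')$. Then $g_i\le y$ on $[0,x]$ and $g_i\ge y$ on $(x,1]$. So the maximum defining $\varphi_i^-(y)$ is attained at $x$, and
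\[
\Gamma_i(t,y)=\int_x^t(g_i-y)\ge0 .
\]
Suppose that $t=f_{P_i^+}(w)$ with $w\ne w'$, and take $w''$ strictly between $w$ and $w'$. Between $t$ and $f_{P_i^+}(w'')$ we have $|g_i-y|\ge|f_{P_i^-}(w'')-y|>0$. Hence the integral is positive.

A direct computation gives
\[
|X^+(\xi)-X^-(\zeta)|^2=\big(2n+H^+(\xi)+H^-(\zeta)\big)^2+2\sum_{i=1}^n\Gamma_i(\xi_i,\zeta_i).
\]
We conclude that
\begin{equation}\label{strict}
|z(\omega,0)-z(\omega',1)|\ge2n+H^+(\xi^+(\omega))+H^-(\xi^-(\omega')),
\end{equation}
with equality if and only if $\omega=\omega'$.

\emph{Step 3. The potential.} Let $\ell(\omega)$ and $v(\omega)$ be the length and the direction of the segment $z(\omega,\cdot)$. Define $u$ on the union of the segments by
\[
u(z(\omega,\tau))=n+H^+(\xi^+(\omega))-\tau\ell(\omega)=-n-H^-(\xi^-(\omega))+(1-\tau)\ell(\omega).
\]
The two expressions agree by the equality case of \eqref{strict}. For $\omega\ne\omega'$, the triangle inequality and \eqref{strict} yield
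\begin{align*}
|z(\omega,\tau)-z(\omega',\tau')|&\ge|z(\omega,0)-z(\omega',1)|-\tau\ell(\omega)-(1-\tau')\ell(\omega')\\
&>u(z(\omega,\tau))-u(z(\omega',\tau')).
\end{align*}
Thus $u$ extends to a $1$-Lipschitz function on $\R^N$. Each segment is a ray, and no ray joins points of two different segments. The law of $(z(\omega,\theta^+),z(\omega,1-\theta^-))$ is a plan of cost $\lb Q,u\rb$, so $u$ is a potential.

\emph{Step 4. Uniqueness and dimension.} By Step 3 and Proposition \ref{known}, an optimal plan $\pi$ only joins points of the same segment. As $z$ is injective, $\pi$ is the law of $(z(\omega,\theta^+),z(\omega,1-\theta^-))$ for a triple in which the pairs $(\omega,\theta^+)$ and $(\omega,\theta^-)$ have the prescribed laws. The indicator of $\{\theta^+\le\tau\le1-\theta^-\}$ is the difference of the indicators of $\{\theta^+\le\tau\}$ and $\{1-\theta^-<\tau\}$. Hence
\[
C_\pi=\frac{\Lambda_0}{\|Q\|_1}\,z_\#\big(v(\omega)\otimes v(\omega)\,\ell(\omega)\chi(\tau)\,d\omega\,d\tau\big),\qquad
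\chi(\tau)=\mathbb P(\theta^+\le\tau)-\mathbb P(1-\theta^-<\tau).
\]
This does not depend on $\pi$. By Proposition \ref{repr} it is the only optimal tensor, and the absolute continuity is clear from the formula.

The measure $\nu\otimes\cL^1\LC[0,1]$ has profile $h(m)+m$, so it is of type $(1+\underline h,1+\overline h)$. The inclusion $\supp\hC\subset\Phi(G\times[0,1])$ bounds both dimensions of the support from above. If a Borel set has smaller Hausdorff or packing dimension, then by Step 1 so does its preimage in each $G\times[\epsilon,1-\epsilon]$. Hence $\hC$ vanishes on that set.
\end{proof}

Two observations will guide the choice of $P_i^\pm$. First, let $\rho_m\in[0,1]$ satisfy $m|\rho_{m+1}-\rho_m|\to0$. Then there is an infinite set $P$ with
\begin{equation}\label{dens}
P(m)/m-\rho_m\to0 ,
\end{equation}
and we say that $P$ has \emph{density} $\rho_m$. Indeed, put $\Sigma_m=\rho_1+\dots+\rho_m$. Let $P$ consist of the perfect squares and of those $m$ for which $\lfloor\Sigma_m\rfloor>\lfloor\Sigma_{m-1}\rfloor$. Then $P(m)=\Sigma_m+O(\sqrt m)$, while $m\rho_m-\Sigma_m=\sum_{j<m}j(\rho_{j+1}-\rho_j)=o(m)$.

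Second, let $c_i(a)=\min\{a,i\}-\min\{a,i-1\}\in[0,1]$. These numbers are nonincreasing in $i$, and $c_1(a)+\dots+c_k(a)=\min\{a,k\}$. The indices $i$ with $c_i(a)\ge c_{n+1-i}(b)$ form an initial segment of $\{1,\dots,n\}$. Consequently,
\begin{equation}\label{greedy}
\sum_{i=1}^n\max\{c_i(a),c_{n+1-i}(b)\}=\max_{0\le k\le n}\big(\min\{a,k\}+\min\{b,n-k\}\big)=D_N(a,b)-1 .
\end{equation}

In the first example the sources and the sinks are thin at different scales. This device is classical for Cartesian products, see \cite{BM} and \cite[Chapter 8]{Mattila}.

\begin{example}\label{ex-sharp}
Let $0\le a\le a'\le N-1$ and $0\le b\le b'\le N-1$. There is $Q$, with $Q^+$ of type $(a,a')$ and $Q^-$ of type $(b,b')$, whose unique optimal tensor is of type
\[
\big(\min\{D_N(a,b'),D_N(a',b)\},\ D_N(a',b')\big).
\]
\end{example}

\begin{proof}
The sequence $\vartheta_m=\sin\sqrt{\log m}$ satisfies $m|\vartheta_{m+1}-\vartheta_m|\to0$, and its limit points fill $[-1,1]$. Put
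\[
a_m=a'-(a'-a)\max\{\vartheta_m,0\},\qquad b_m=b'-(b'-b)\max\{-\vartheta_m,0\}.
\]
The limit points of $(a_m,b_m)$ fill the two segments joining $(a',b')$ to $(a,b')$ and to $(a',b)$. Choose $P_i^+$ of density $c_i(a_m)$ and $P_i^-$ of density $c_{n+1-i}(b_m)$, and take $\theta^\pm=0$. By \eqref{df-h}, \eqref{dens} and \eqref{greedy},
\[
\frac{h^+(m)}m=a_m+o(1),\qquad\frac{h^-(m)}m=b_m+o(1),\qquad1+\frac{h(m)}m=D_N(a_m,b_m)+o(1).
\]
The measures $Q^\pm$ are the images of the laws of $\xi^\pm$ under the bi-Lipschitz maps $X^\pm$. The function $D_N$ is continuous and nondecreasing in each variable. The claim now follows from Propositions \ref{profile} and \ref{constr}.
\end{proof}

\begin{example}\label{ex-zero}
For every $N\ge2$ there is $Q$ with $\dim_H\supp Q=0$ whose unique optimal tensor vanishes on all Borel sets of Hausdorff dimension less than $N$. This tensor is singular with respect to $\cL^N$.
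\end{example}

\begin{proof}
Take $a=b=0$ and $a'=b'=N-1$ in Example \ref{ex-sharp}, and note that $D_N(0,N-1)=D_N(N-1,0)=N$. The tensor is singular by Theorem \ref{th:solid}.
\end{proof}

\begin{remark}
By \eqref{bH}, in any such example both $Q^+$ and $Q^-$ must have packing dimension at least $N-1$.
\end{remark}

To obtain the remaining dimensions we also spread the data along the segments.

\begin{example}\label{ex-all}
Let $a,b,d\in[0,N]$ satisfy \eqref{range}. There is $Q$, with $Q^+$ and $Q^-$ of pure dimensions $a$ and $b$, whose unique optimal tensor has pure dimension $d$.
\end{example}

\begin{proof}
Put $a_0=\min\{a,d-1\}$ and $b_0=\min\{b,d-1\}$. We have $d\le D_N(a_0,b_0)$. Indeed, either $(a_0,b_0)=(a,b)$, or one of $a_0,b_0$ equals $d-1\le n$. For $\lambda\in[0,1]$ let
\[
\beta_i(\lambda)=(1-\lambda)c_i(b_0)+\lambda c_{n+1-i}(b_0).
\]
Then $\sum_i\beta_i(\lambda)=b_0$. The sum $\sum_i\max\{c_i(a_0),\beta_i(\lambda)\}$ is continuous in $\lambda$. It equals $\max\{a_0,b_0\}\le d-1$ at $\lambda=0$ and $D_N(a_0,b_0)-1\ge d-1$ at $\lambda=1$. Fix $\lambda$ for which it equals $d-1$. Choose $P_i^+$ and $P_i^-$ with the constant densities $c_i(a_0)$ and $\beta_i(\lambda)$. Then
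\[
h^+(m)/m\to a_0,\qquad h^-(m)/m\to b_0,\qquad h(m)/m\to d-1 .
\]
By Proposition \ref{constr}, the optimal tensor is unique and has pure dimension $d$, whatever $\theta^\pm$ are.

If $a\le d-1$, we take $\theta^+=0$, and $Q^+$ has pure dimension $a_0=a$. Otherwise $0<a-d+1\le1$. We then choose $P$ of density $a-d+1$ and set $\theta^+=(1+f_P(\omega_0))/8$, where $\omega_0$ is uniform on $[0,1)$ and independent of $\omega$. The law of $(\xi^+,\xi^-,f_P(\omega_0))$ has profile $h(m)+P(m)=am+o(m)$. By Proposition \ref{constr}, $Q^+$ is a bi-Lipschitz image of this law, so it has pure dimension $a$. We choose $\theta^-$ in the same way.
\end{proof}

\begin{example}\label{ex-solid}
Let $k+l=N-1$. There is $Q$, with $Q^+$ and $Q^-$ of pure dimensions $k$ and $l$, whose unique optimal tensor is absolutely continuous with respect to $\cL^N$.
\end{example}

\begin{proof}
For $i\le k$ let $P_i^+$ be the set of all positive integers and $P_i^-$ the set of squares. For $i>k$ exchange these roles. Take $\theta^\pm=0$. Then $h^+(m)/m\to k$, $h^-(m)/m\to l$ and $h(m)=nm$. Thus $\nu\otimes\cL^1\LC[0,1]$ gives mass at most $K\rho^N$ to balls of radius $\rho$. By Proposition \ref{constr}, the image under $\Phi$ of its restriction to $G\times[\epsilon,1-\epsilon]$ has the same property, with a constant depending on $\epsilon$. This image is therefore absolutely continuous. Letting $\epsilon\to0$ gives $\hC\ll\cL^N$.
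\end{proof}

\end{document}
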